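\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\epsilon}
\def\tr{{\rm Tr}}
\def\lmax{\lambda_{\max}}

\begin{document}

\title{Sums of random Hermitian matrices for which Rudelson's inequality is sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Rademacher or Gaussian sum of $d\times d$ Hermitian matrices with matrix variance $\sigma^2$ has expected norm at most $\sigma\sqrt{2\ln d}+O(\sigma)$. We characterize the sums that come close to this bound. If a sum attains a fraction $1-\delta$ of it, then its coefficient matrices have orthonormal approximate joint eigenvectors, and the corresponding diagonal entries already attain a fraction $1-O(\delta)$. The dependence on $\delta$ is optimal. In particular, the leading constant improves whenever the weak variance is bounded away from $\sigma^2$.
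\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n$ be deterministic $d\times d$ Hermitian matrices. Let $\eps=(\eps_i)_{i=1}^n$ consist of independent uniform signs (the Rademacher case) or of independent standard normal variables (the Gaussian case). We study
$$Z=Z(\eps)\equiv\sum_{i=1}^n\eps_iA_i,\qquad\mbox{with}\qquad\sigma^2\equiv\Big\|\sum_{i=1}^nA_i^2\Big\|.$$
The estimate $\E\|Z\|=O(\sigma\sqrt{\ln d})$ underlies Rudelson's work on isotropic vectors \cite{Rud}, where it comes from the non-commutative Khintchine inequality \cite{LPP}. Oliveira's elementary proof \cite{Oli}, built on the method of Ahlswede and Winter \cite{AW}, gives an explicit leading constant:
\begin{equation}\label{eq:bound}
\E\|Z\|\leq\sigma\big(\sqrt{2\ln d}+O(1)\big).
\end{equation}
In fact $\E\|Z\|\le\sigma\sqrt{2\ln(2d)}$; see \cite[Chapter 4]{TroppIntro}. A diagonal matrix with i.i.d.\ Gaussian entries shows that the constant is best possible. Which other sums attain it? Our main result says that each of them contains a diagonal example.

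\begin{theorem}[proven in Section~\ref{sec:main}]\label{thm:main}
There is a universal $C\ge1$ with the following property, in both the Rademacher and the Gaussian case. Suppose that $d\geq2$, $\delta\geq1/\sqrt{\ln d}$ and
$$\E\|Z\|\geq(1-\delta)\,\sigma\sqrt{2\ln d}.$$
Then there are deterministic orthonormal vectors $u_1,\dots,u_N\in\C^d$ such that
\begin{equation}\label{eq:eigen}
\forall k\le N,\quad\sum_{i=1}^n\big|A_iu_k-(u_k,A_iu_k)\,u_k\big|^2\leq C\delta\,\sigma^2
\end{equation}
and
\begin{equation}\label{eq:diag}
\E\max_{k\leq N}\,(u_k,Zu_k)\geq(1-C\delta)\,\sigma\sqrt{2\ln d}.
\end{equation}
\end{theorem}

The lower limit on $\delta$ corresponds to the $O(1)$ term in \eqref{eq:bound}. Nothing is assumed about $n$ or about the ranks of the $A_i$. Inequality \eqref{eq:diag} forces $N\geq d^{1-2C\delta}$. Thus, on a subspace of that dimension, the $A_i$ are close in normalized Hilbert--Schmidt norm to commuting matrices whose own random sum is nearly extremal. Conversely, $\|Z\|\geq\max_k(u_k,Zu_k)$, so \eqref{eq:diag} implies the hypothesis with $C\delta$ in place of $\delta$.

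The dimensional factor in \eqref{eq:bound} is often attributed to commutativity. Tropp \cite{TroppSecond}, Bandeira, Boedihardjo and van Handel \cite{BBvH}, and Bandeira et al.\ \cite{BKNPW} reduce or remove it when suitable parameters show the $A_i$ to be far from commuting. These results do not describe the extremal sums. Indeed, the presence of the logarithm does not force any diagonal structure. In Section~\ref{sec:examples} we recall a sum that attains $72\%$ of \eqref{eq:bound} and has no approximate joint eigenvector at all. Theorem~\ref{thm:main} therefore depends on the exact value of the constant.

The closest result we know is due to Bahmani \cite{Bah}. For real symmetric Gaussian sums he replaces $\sigma^2$, in the leading term of \eqref{eq:bound}, by the logarithmic mean of $\sigma^2$ and $\|\sum_iA_i\otimes A_i\|$. Near equality thus requires these two numbers to be close. This condition is far from sufficient: the two numbers coincide whenever $\sum_iA_i^2$ is a multiple of the identity, as it is for the Gaussian orthogonal ensemble.

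Theorem~\ref{thm:main} can also be read as a strengthening of \eqref{eq:bound}. Define
$$\Delta\equiv\max_{\{u_k\}}\E\max_{k\le d}\,(u_k,Zu_k),\qquad\sigma_*^2\equiv\max_{|u|=1}\sum_{i=1}^n(u,A_iu)^2,$$
where the first maximum is over orthonormal bases. The number $\sigma_*^2\leq\sigma^2$ is the \emph{weak variance}, and $\Delta\leq\sigma_*\sqrt{2\ln d}$.

\begin{corollary}[proven in Section~\ref{sec:main}]\label{cor:weak}
There is a universal $c>0$ such that, for $d\geq2$,
$$\Delta\leq\E\|Z\|\leq(1-c)\,\sigma\sqrt{2\ln d}+c\,\Delta+3\sigma.$$
In particular, $\E\|Z\|\leq\big((1-c)\sigma+c\,\sigma_*\big)\sqrt{2\ln d}+3\sigma$.
\end{corollary}

It is known that a small weak variance cannot remove the logarithm in general \cite[Section 8]{BBvH}. By the Corollary, it always lowers the constant.

Our argument turns the key lemma of \cite{Oli} into an entropy inequality and examines when that inequality is nearly tight. We show that a nearly extremal sum admits a random state that has large energy for many copies of $Z$ at once. We then apply the entropy inequality to the tensor square of this state. Unless the state is built from approximate joint eigenvectors, its tensor square would need more entropy than it can have.

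We end with a question. What is the largest possible limit of $\E\|Z\|/(\sigma\sqrt{2\ln d})$ along sequences of sums with $\sigma_*/\sigma\to0$? It is at most $1-c$ by Corollary~\ref{cor:weak}, and at least $8/(3\pi\sqrt{2\ln2})=0.7209\ldots$ by Section~\ref{sec:examples}. Our value of $c$ is very small, and we have not tried to optimize it.

\section{Preliminaries}

We write $(u,w)=u^*w$ for the inner product of $\C^d$, $x\cdot y$ for that of $\R^n$, $|\cdot|$ for Euclidean norms, $\preceq$ for the positive-semidefinite order and $[B,B']=BB'-B'B$. The letter $C$ denotes a universal constant that may change from line to line.

For $n$-tuples $B=(B_i)$, $B'=(B_i')$ of possibly random, possibly rectangular matrices, set
$$\langle B,B'\rangle\equiv{\rm Re}\,\E\sum_{i=1}^n\tr(B_i^*B_i'),\qquad\|B\|_2^2\equiv\langle B,B\rangle.$$
Operations on tuples are coordinatewise. For instance, $AR=(A_iR)_i$, and $A-x=(A_i-x_iI)_i$ for $x\in\R^n$.

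\subsection{States and entropy}

A \emph{state} is a positive-semidefinite matrix of trace one. Its entropy is $S(\omega)\equiv-\tr(\omega\ln\omega)\in[0,\ln d]$. For $X,X'\succeq0$, the relative entropy is $D(X\|X')\equiv\tr\,X(\ln X-\ln X')$. We use three classical facts.

The \emph{Gibbs principle} says that, for Hermitian $H$ and any state $\omega$,
\begin{equation}\label{eq:gibbs}
\tr(\omega H)+S(\omega)\leq\ln\tr\,e^H,\quad\mbox{with equality for }\omega=e^H/\tr\,e^H.
\end{equation}
The \emph{Wigner--Yanase theorem} \cite{WY} says that, for Hermitian $B$, the squared Hilbert--Schmidt norm of $[B,\omega^{1/2}]$ is a convex function of $\omega$.

\emph{Monotonicity of relative entropy} says that, if $K$ is a random (possibly rectangular) matrix with $\E K^*K=I$, then for deterministic states $\omega,\omega'$,
\begin{equation}\label{eq:mono}
\E\,D(K\omega K^*\|K\omega'K^*)\leq D(\omega\|\omega').
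\end{equation}
For finitely valued $K$ this is Lindblad's theorem \cite{Lin}. The general case follows by truncating the integrand from above, since the mean of an integrable random vector in finite dimension is a finite convex combination of its values.

\subsection{Signs and Gaussians}

The following facts hold for both laws of $\eps$. For $x\in\R^n$ we have $\E e^{\eps\cdot x}\leq e^{|x|^2/2}$. If $T$ is a subset of the unit ball of $\R^n$, then (see \cite[Chapters 2 and 3]{BLM})
\begin{equation}\label{eq:sup}
{\rm Var}\Big(\sup_{x\in T}\eps\cdot x\Big)\leq2,\qquad\E\sup_{x\in T}\eps\cdot x\leq\sqrt{2\ln\#T}.
\end{equation}
For $0\le\tau\le1$, let $T_\tau$ be the noise operator, which averages over a $\tau$-correlated copy of $\eps$. It is a self-adjoint Markov operator with $T_\tau\eps_i=\tau\eps_i$. The Bonami--Nelson hypercontractive inequality \cite[Chapters 9 and 11]{OD} is $\|T_\tau f\|_{L^2}\leq\|f\|_{L^{1+\tau^2}}$. Hence
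\begin{equation}\label{eq:hyper}
0\leq f\leq r\mbox{ and }\E f=1\quad\Rightarrow\quad\E(T_\tau f)^2\leq r^{2\tau^2/(1+\tau^2)}\leq r^\tau.
\end{equation}

Let $\partial_i$ be the partial derivative in the Gaussian case, and let $\partial_iF\equiv(F|_{\eps_i=1}-F|_{\eps_i=-1})/2$ in the Rademacher case. For a scalar function $F$ and a matrix-valued function $Y$, both bounded with bounded continuous derivatives,
\begin{equation}\label{eq:ibp}
\E\,\eps_iF=\E\,\partial_iF,\qquad\E\,\tr(YY^*Z)=2\langle\partial Y,AY\rangle.
\end{equation}
For Gaussians this is integration by parts. For signs, write $Y=Y'+\eps_i\partial_iY$, where $Y'$ and $\partial_iY$ do not depend on $\eps_i$, and expand.

Finally, Jensen's inequality gives, for nonnegative random variables $p,\xi$,
\begin{equation}\label{eq:jensen}
\E p=1\mbox{ and }\E\xi\leq1\quad\Rightarrow\quad\E[p\ln\xi]\leq\E[p\ln p].
\end{equation}

\subsection{An entropic form of Oliveira's lemma}

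The next statement is a matrix version of a familiar bound in terms of mutual information (see e.g.\ \cite{RZ}).

\begin{proposition}\label{prop:ent}
Let $B_1,\dots,B_n$ be deterministic Hermitian matrices. Let $p=p(\eps)\geq0$ be bounded with $\E p=1$, let $\omega=\omega(\eps)$ be a state and put $\bar\omega\equiv\E[p\,\omega]$. Then
$$\E\Big[p\sum_i\eps_i\tr(\omega B_i)\Big]\leq\frac12\sum_i\tr(\bar\omega B_i^2)+\E[p\ln p]+S(\bar\omega)-\E[p\,S(\omega)].$$
\end{proposition}

\begin{proof}
Fix an invertible state $\nu$ and let $\xi\equiv\tr\exp\big(\ln\nu+\sum_i(\eps_iB_i-B_i^2/2)\big)$. We have $\E e^{\eps_iB_i-B_i^2/2}\preceq I$. As in \cite[Lemma 2]{Oli}, the Golden--Thompson inequality $\tr\,e^{H+H'}\leq\tr(e^He^{H'})$ lets us remove the summands one at a time, so $\E\xi\leq\tr\,\nu=1$. By \eqref{eq:gibbs},
$$\tr(\omega\ln\nu)+\sum_i\tr\,\omega(\eps_iB_i-B_i^2/2)+S(\omega)\leq\ln\xi.$$
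Multiply by $p$, take expectations and use \eqref{eq:jensen}. Then take $\nu=(1-t)\bar\omega+tI/d$ and let $t\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\sigma=1$ and put $\ell\equiv\ln d$, $\Lambda\equiv\sqrt{2\ell}$. We may assume that $\delta$ is below a small universal constant, since for $C\delta\geq1$ any single unit vector satisfies the conclusion. Note that $\delta\Lambda\geq1$ and $\delta\ell\geq1/\delta$.

The variables $\lmax(Z)$ and $\lmax(-Z)$ have the same law, and variance at most $2$ by \eqref{eq:sup}. Hence $\E\|Z\|\leq\E\lmax(Z)+2$. Replacing $\delta$ by $3\delta$, we may assume
\begin{equation}\label{eq:hyp}
\E\lmax(Z)\geq(1-\delta)\Lambda.
\end{equation}

For a state $\omega$ let $x(\omega)\equiv(\tr\,\omega A_i)_{i\leq n}$, a point of the unit ball of $\R^n$. We identify a unit vector $u$ with the state $uu^*$. Then $(u,Zu)=\eps\cdot x(u)$, and the left side of \eqref{eq:eigen} is at most $1-|x(u_k)|^2$. It suffices to find orthonormal vectors with
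\begin{equation}\label{eq:goal}
|x(u_k)|^2\geq1-C\delta\mbox{ for all }k,\qquad\E\max_k\eps\cdot x(u_k)\geq(1-C\delta)\Lambda.
\end{equation}

Let $\psi=\psi(\eps)$ be a measurably chosen unit eigenvector for $\lmax(Z)$, and let
$$\rho\equiv\E\,\psi\psi^*.$$
Compressing the $A_i$ to the range of $\rho$ preserves \eqref{eq:hyp}, the inequality $\sum_iA_i^2\preceq I$, and the values $x(u)$ for $u$ in that range. So we assume that $\rho$ is invertible, on a space of dimension at most $d$. Proposition~\ref{prop:ent} with $p=1$, $\omega=\psi\psi^*$ and $B=\Lambda A$ gives $\Lambda\,\E\lmax(Z)\leq\ell+S(\rho)$. Therefore
\begin{equation}\label{eq:basic}
\E\lmax(Z)\leq\Lambda,\qquad S(\rho)\geq(1-2\delta)\ell.
\end{equation}

An \emph{ensemble} is a random state $\omega$, on any probability space, with $\E\omega=\rho$. Its \emph{spread} is $v(\omega)\equiv1-\E|x(\omega)|^2$. Writing $a\equiv\sum_i\tr(\rho A_i^2)\leq1$, we have
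\begin{equation}\label{eq:spread}
v(\omega)=(1-a)+\|(A-x(\omega))\,\omega^{1/2}\|_2^2.
\end{equation}
Choosing an eigenvector of $\omega$ with probability equal to its eigenvalue gives an ensemble of unit vectors, which we call a \emph{refinement} of $\omega$. By Jensen's inequality, refining does not increase the spread.

For a state $\omega$ and a unit vector $w$, define
$$q(\omega,w)\equiv(w,\rho^{-1/2}\omega\rho^{-1/2}w)\geq0.$$
If $\omega$ and $w$ are independent ensembles, then $\E[q\mid\omega]=\E[q\mid w]=1$. So $q$ is the density of a coupling of the two, the one given by the ``pretty good measurement'' of \cite{HW}. The heart of the argument is the following lemma.

\begin{lemma}[proven in Section~\ref{sec:lemma}]\label{lem:key}
Under assumption \eqref{eq:hyp}:
\begin{enumerate}
\item[(a)] $\|[A,\rho^{1/2}]\|_2^2\leq12\delta$.
\item[(b)] Every ensemble $\omega$ independent of $\eps$ satisfies
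$$\E\big[q(\omega,\psi)\;\eps\cdot x(\omega)\big]\geq\big(1-C(v(\omega)+\delta)\big)\Lambda.$$
\item[(c)] There is an ensemble of spread at most $C\delta$.
\end{enumerate}
\end{lemma}

Granting the Lemma, we obtain \eqref{eq:goal} by a random coding argument.

\medskip\noindent\emph{Step 1: cutting off the large eigenvalues of $\rho$.}
Refining the ensemble in (c) gives a vector ensemble $u$ with $v(u)\leq C\delta$. Set
$$\lambda\equiv20\,d^{60\delta-1},\qquad F_1\equiv\lambda^{1/2}(\lambda I+\rho)^{-1/2},\qquad F_2\equiv\rho^{1/2}(\lambda I+\rho)^{-1/2},$$
so that $F_1^2+F_2^2=I$. Given $u$, pick $b\in\{1,2\}$ with probability $|F_bu|^2$ and let $w\equiv F_bu/|F_bu|$. The $F_b$ commute with $\rho$, so $w$ is an ensemble, and
\begin{equation}\label{eq:flat}
\E\big[1_{\{b=1\}}ww^*\big]=F_1^2\rho\preceq\lambda I.
\end{equation}

Let $r_\alpha$ be the eigenvalues of $\rho$ and $z_\alpha\equiv(\sqrt\lambda,\sqrt{r_\alpha})\in\R^2$. Then
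$$\sqrt{r_\beta}\,\Big|\frac{z_\alpha}{|z_\alpha|}-\frac{z_\beta}{|z_\beta|}\Big|\leq2|z_\alpha-z_\beta|=2|\sqrt{r_\alpha}-\sqrt{r_\beta}|.$$
Comparing entries in an eigenbasis of $\rho$, we find $\sum_b\|[A,F_b]\rho^{1/2}\|_2^2\leq4\|[A,\rho^{1/2}]\|_2^2$, which is at most $48\delta$ by (a). The vector $y=x(w)$ minimizes $\sum_i|(A_i-y_i)w|^2$, so \eqref{eq:spread} gives
$$v(w)\leq1-a+\sum_b\|(A-x(u))F_bu\|_2^2\leq2v(u)+2\sum_b\|[A,F_b]\rho^{1/2}\|_2^2\leq C\delta.$$

Next, \eqref{eq:basic} implies
$$\sum_\alpha r_\alpha\ln(1+dr_\alpha)=\ell-S(\rho)+\sum_\alpha r_\alpha\ln\Big(1+\frac1{dr_\alpha}\Big)\leq2\delta\ell+1\leq3\delta\ell.$$
The eigenvalues exceeding $\lambda/20$ therefore have sum at most $1/20$, and
$$\Pr(b=2)=\sum_\alpha\frac{r_\alpha^2}{\lambda+r_\alpha}\leq\frac1{10}.$$
Call $(w,b)$ \emph{good} if
$$b=1,\qquad|\rho^{-1/2}w|^2\leq10d,\qquad1-|x(w)|^2\leq10\,v(w).$$
Since $\E|\rho^{-1/2}w|^2\leq d$, Markov's inequality shows that $(w,b)$ is good with probability at least $7/10$.

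\medskip\noindent\emph{Step 2: smoothing the coupling.}
Take $(w,b)$ independent of $\eps$. Let $\tau\equiv1-61\delta$ and $g_w\equiv T_\tau f_w$, where $f_w(\eps)\equiv q(ww^*,\psi(\eps))\leq|\rho^{-1/2}w|^2$. Like $f_w(\eps)$, the function $g_w(\eps)$ averages to $1$ in each of its two variables. For good $(w,b)$, inequality \eqref{eq:hyper} gives
\begin{equation}\label{eq:second}
\E[g_w(\eps)^2\mid w,b]\leq m\equiv\lceil10\,d^\tau\rceil.
\end{equation}

Let $\mathbb Q$ be the probability measure with density $g_w(\eps)$. It leaves the law of $\eps$ unchanged. By (b), the $\mathbb Q$-mean of $\eps\cdot x(w)$ is at least $\tau(1-C\delta)\Lambda$. By \eqref{eq:basic}, the nonnegative variable $\lmax(Z)-\eps\cdot x(w)$ then has $\mathbb Q$-mean at most $C\delta\Lambda$. Apply Markov's inequality to this variable and Chebyshev's inequality to $\lmax(Z)$. For some $t=(1-C\delta)\Lambda$ we obtain
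\begin{equation}\label{eq:Q}
\mathbb Q\big(\eps\cdot x(w)<t\big)\leq1/10.
\end{equation}

\medskip\noindent\emph{Step 3: sampling.}
Draw $m$ independent copies $(w_k,b_k)$ of $(w,b)$, independently of $\eps$, and inspect them in order. \emph{Accept} $k$ if $(w_k,b_k)$ is good and the projection of $w_k$ onto the span of the previously accepted vectors has norm at most $\delta$. By \eqref{eq:flat}, the probability that $(w_k,b_k)$ is good but not accepted is at most
$$\frac{\lambda m}{\delta^2}\leq\frac{400\,d^{-\delta}}{\delta^2}\leq\frac{400\,e^{-1/\delta}}{\delta^2}\leq\frac1{10}.$$
So each $k$ is accepted with probability at least $6/10$. Define
$$h_k\equiv g_{w_k}(\eps)\,1_{\{k\text{ accepted}\}}\,1_{\{\eps\cdot x(w_k)\geq t\}}.$$
Then $\E h_k\geq1/2$ by \eqref{eq:Q}, and $\E h_k^2\leq m$ by \eqref{eq:second}. For $j\neq k$ we have $\E h_jh_k\leq\E g_{w_j}g_{w_k}=1$. The Cauchy--Schwarz inequality yields
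$$\Pr\Big(\sum_kh_k>0\Big)\geq\frac{(m/2)^2}{2m^2}=\frac18.$$
We may therefore fix a sample, with set of accepted indices $\mathcal K$, for which $\max_{k\in\mathcal K}\eps\cdot x(w_k)\geq t$ with probability at least $1/8$ over $\eps$. By \eqref{eq:sup} and Chebyshev's inequality, this maximum has mean at least $t-4$.

Apply the Gram--Schmidt process to the accepted vectors. It produces orthonormal vectors $u_k$, $k\in\mathcal K$, with $|u_k-w_k|\leq2\delta$. Since $\sum_iA_i^2\preceq I$,
$$|x(u_k)-x(w_k)|\leq2|u_k-w_k|\leq4\delta.$$
This gives the first part of \eqref{eq:goal}. As $\#\mathcal K\leq d$, the second bound in \eqref{eq:sup} gives $\E\max_k\eps\cdot x(u_k)\geq t-4-4\delta\Lambda$, which is the second part.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
The lower bound is clear. For the upper bound let $\sigma=1$ and $\delta\equiv\max\{1-\E\|Z\|/\Lambda,\ \ell^{-1/2}\}$. Since $\E\|Z\|\leq\sqrt{2\ln(2d)}$, we have $\E\|Z\|\leq(1-\delta)\Lambda+3$ whichever term is larger. Completing the vectors of Theorem~\ref{thm:main} to a basis gives $\delta\Lambda\geq(\Lambda-\Delta)/C$. Take $c=1/C$.
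\end{proof}

\subsection{Remarks on sharpness}\label{sec:examples}

The loss in \eqref{eq:diag} cannot be of smaller order than $\delta$, because the left side is at most $\E\|Z\|$. The order in \eqref{eq:eigen} is also optimal. Let $P_1,P_2$ be two distinct Pauli matrices and consider the Gaussian sum with coefficients
$$\sqrt{1-\delta}\;e_ke_k^*\otimes I_2\quad(1\le k\leq d/2),\qquad\sqrt{\delta/2}\;I\otimes P_1,\qquad\sqrt{\delta/2}\;I\otimes P_2.$$
Here $\sigma=1$, and the hypothesis of the Theorem holds for fixed $\delta\in(0,1)$ and large even $d$. For every unit vector, the last two coefficients contribute at least $\delta/2$ to the left side of \eqref{eq:eigen}.

We now show that $\E\|Z\|$ can be of order $\sigma\sqrt{\ln d}$ with no diagonal structure. The example is the quadratic Sachdev--Ye--Kitaev model, and the computation is known; see \cite{FTW} for its spectrum and \cite{ACKK} for the weak variance of such models. Let $\gamma_1,\dots,\gamma_{2m}$ be anticommuting Hermitian involutions in dimension $d=2^m$, and
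$$Z=\sum_{j<k}\eps_{jk}\,\sqrt{-1}\,\gamma_j\gamma_k,\qquad\sigma^2=m(2m-1).$$
Let $\pm\sqrt{-1}\,s_1,\dots,\pm\sqrt{-1}\,s_m$, with $s_k\ge0$, be the eigenvalues of the antisymmetric matrix with entries $\eps_{jk}$ above the diagonal. An orthogonal change of the generators shows that the eigenvalues of $Z$ are the sums $\sum_k\pm s_k$. By the semicircle law,
$$\E\|Z\|=\E\sum_ks_k\sim\frac8{3\pi}\,m\sqrt{2m}\sim\frac{8}{3\pi\sqrt{2\ln2}}\;\sigma\sqrt{2\ln d}.$$
On the other hand, $\sum_ks_k\leq\sqrt m\,|\eps|$ for every real vector $\eps$, so $\sigma_*^2\leq m$. Hence $\Delta=O(\sigma)$, and the left side of \eqref{eq:eigen} is $(1-o(1))\sigma^2$ for every unit vector.

\section{Ensembles of small spread}\label{sec:lemma}

This section contains the proof of Lemma~\ref{lem:key}. We keep the notation and assumptions that precede its statement. The following identities are immediate from the definition of $\|\cdot\|_2$ and will be used often. If the random matrix $Y$ is independent of the tuple $B$, then
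\begin{equation}\label{eq:iso}
\begin{aligned}
\E Y^*Y=\rho&\quad\Rightarrow\quad\|Y\rho^{-1/2}B\|_2=\|B\|_2,\\
\E YY^*=\rho&\quad\Rightarrow\quad\|B\rho^{-1/2}Y\|_2=\|B\|_2.
\end{aligned}
\end{equation}

\subsection{A Gibbs ensemble}

We first replace $\psi\psi^*$ by a smooth ensemble on which differentiation acts almost like multiplication by $A$.

\begin{lemma}\label{lem:gibbs}
There are $s\in[\Lambda/2,\Lambda]$ and a smooth, positive-definite $R=R(\eps)$ with bounded first derivatives such that $R^2$ is an ensemble and, with $U\equiv(2/s)\,\partial R$,
\begin{gather}
S(\rho)-\E S(R^2)\leq s^2/2+2\delta\ell,\label{eq:cost}\\
\langle U,AR\rangle\geq1-3\delta,\qquad\|U-AR\|_2^2=\|U-RA\|_2^2\leq3\delta.\label{eq:tight}
\end{gather}
\end{lemma}

\begin{proof}
For $s>0$ consider the function $H\mapsto\E\ln\tr\,e^{H+sZ}-\tr(\rho H)$ on Hermitian matrices. It is unchanged when a multiple of $I$ is added to $H$, and it is at least
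$$\lambda_{\min}(\rho)\big(\lmax(H)-\lambda_{\min}(H)\big)-s\,\E\|Z\|.$$
So it has a minimizer $H_s$. The vanishing of the gradient at $H_s$ says that
$$\rho_s(\eps)\equiv e^{H_s+sZ}/\tr\,e^{H_s+sZ}$$
is an ensemble. By \eqref{eq:gibbs}, it attains the maximum
$$\phi(s)\equiv\max\big\{s\,\E\,\tr(\omega Z)+\E S(\omega)-S(\rho)\ :\ \omega=\omega(\eps)\mbox{ an ensemble}\big\}.$$
Thus $\phi$ is convex, and $L(s)\equiv\E\,\tr(\rho_sZ)$ is a subgradient of $\phi$ at $s$.

Put $R\equiv\rho_s^{1/2}$ and $U\equiv(2/s)\partial R$. For $r,r'>0$ one has $4(\sqrt r-\sqrt{r'})^2\leq(r-r')(\ln r-\ln r')$. Expanding in the eigenbases of two positive-definite matrices $X,X'$ gives
$$4\,\tr(X^{1/2}-X'^{1/2})^2\leq\tr\,(X-X')(\ln X-\ln X').$$
For $X=\rho_s(y)$ and $X'=\rho_s(y')$, the right side equals $s\,(y-y')\cdot(x(X)-x(X'))$. Let $y,y'$ differ only in coordinate $i$, and pass to the limit $y'\to y$ in the Gaussian case. In both cases,
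$$4\,\tr(\partial_iR)^2\leq s\,\partial_i\tr(R^2A_i).$$
The right side is at most $2s\|A_i\|(\tr(\partial_iR)^2)^{1/2}$, so $\partial_iR$ is bounded. Now \eqref{eq:ibp} yields
$$\|U\|_2^2\leq L(s)/s=\langle U,AR\rangle.$$
Since $\|AR\|_2^2=a\leq1$, it follows that
\begin{equation}\label{eq:Ls}
L(s)\leq s,\qquad\|U-AR\|_2^2\leq1-L(s)/s.
\end{equation}
Each $U_i$ is Hermitian, so taking adjoints gives $\|U-RA\|_2=\|U-AR\|_2$.

It remains to choose $s$. Proposition~\ref{prop:ent} gives $\phi(s)\leq s^2/2$, and the ensemble $\psi\psi^*$ gives $\phi(\Lambda)\geq\Lambda^2/2-\delta\Lambda^2$. Hence
$$\int_{\Lambda/2}^\Lambda(s-L(s))\,ds\leq\delta\Lambda^2<3\delta\int_{\Lambda/2}^\Lambda s\,ds.$$
Some $s\in[\Lambda/2,\Lambda]$ therefore has $L(s)\geq(1-3\delta)s$, which proves \eqref{eq:tight}. The first bound in \eqref{eq:Ls} holds for every positive value of the parameter, so
$$\phi(s)\geq\phi(\Lambda)-(\Lambda^2-s^2)/2\geq s^2/2-\delta\Lambda^2.$$
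Then $S(\rho)-\E S(\rho_s)=sL(s)-\phi(s)\leq s^2/2+\delta\Lambda^2$, which is \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(a)]
By the Wigner--Yanase theorem and \eqref{eq:tight},
\begin{equation}\label{eq:skew}
\|[A,\rho^{1/2}]\|_2^2\leq\|[A,R]\|_2^2\leq12\delta.\qedhere
\end{equation}
\end{proof}

\subsection{Small spread implies small entropy}

\begin{proof}[Proof of Lemma~\ref{lem:key}(b)]
Write $x=x(\omega)$ and $v=v(\omega)$. Give the real vector space of deterministic Hermitian $n$-tuples the inner product $\langle F,F'\rangle_\rho\equiv\langle F\rho^{1/2},F'\rho^{1/2}\rangle$, with norm $\|\cdot\|_\rho$. There is a tuple $G$ such that
$$\forall F,\quad\E\sum_i\eps_i(\psi,F_i\psi)=\Lambda\langle G,F\rangle_\rho.$$
By Proposition~\ref{prop:ent}, the left side is at most $\|F\|_\rho^2/2+\ell$. Taking $F=\Lambda G$ shows that $\|G\|_\rho\leq1$. We also have $\|A\|_\rho\leq1$ and, by \eqref{eq:hyp}, $\langle G,A\rangle_\rho\geq1-\delta$. So
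$$\|G\|_\rho\geq1-\delta,\qquad\|G-A\|_\rho^2\leq2\delta.$$

The expectation in (b) equals $\Lambda\langle G,B\rangle_\rho$, where $B_i\equiv\rho^{-1/2}\,\E[x_i\omega]\,\rho^{-1/2}$. Expanding the square,
\begin{equation}\label{eq:expand}
\big\|\omega^{1/2}\rho^{-1/2}(G-x)\rho^{1/2}\big\|_2^2=\|G\|_\rho^2-2\langle G,B\rangle_\rho+1-v.
\end{equation}
The tuple on the left equals
$$\omega^{1/2}\rho^{-1/2}(G-A)\rho^{1/2}+\omega^{1/2}\rho^{-1/2}[A,\rho^{1/2}]+\omega^{1/2}(A-x).$$
By \eqref{eq:iso}, \eqref{eq:skew} and \eqref{eq:spread}, its norm is at most $\sqrt{2\delta}+\sqrt{12\delta}+\sqrt v$. Inserting this in \eqref{eq:expand} gives $\langle G,B\rangle_\rho\geq1-C(v+\delta)$.
\end{proof}

It follows that a second copy of a state of small spread adds little entropy to the first.

\begin{lemma}\label{lem:upper}
There is a universal $C_1$ such that every ensemble $\omega$ satisfies
$$S(\E[\omega\otimes\omega])-S(\rho)\leq C_1\,(v(\omega)+\delta)\,\ell.$$
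\end{lemma}

\begin{proof}
We first show that every ensemble satisfies
\begin{equation}\label{eq:rd}
\E S(\omega)\leq C\,(v(\omega)+\delta)\,\ell.
\end{equation}
Take $\omega$ independent of $\eps$ and let $q=q(\omega,\psi)$. Inequality \eqref{eq:mono} with $K=\psi^*\rho^{-1/2}$ gives Holevo's bound,
$$\E[q\ln q]\leq\E D(\omega\|\rho)=S(\rho)-\E S(\omega)\leq\ell-\E S(\omega).$$
On the other hand, \eqref{eq:jensen} with $\xi=\exp(\Lambda\,\eps\cdot x(\omega)-\ell)$ and Lemma~\ref{lem:key}(b) give $\E[q\ln q]\geq\ell-C(v(\omega)+\delta)\ell$. This proves \eqref{eq:rd}.

Now write $v=v(\omega)$. Let $w$ be a refinement of an independent copy of $\omega$, and define the ensemble
$$\widetilde\omega\equiv\E[\,q(\omega,w)\,\omega\mid w\,].$$
The matrix $K=(w^*\rho^{-1/2})\otimes I$ satisfies $\E K^*K=I$, $K\,\E[\omega\otimes\omega]K^*=\widetilde\omega$ and $K(\rho\otimes\rho)K^*=\rho$. By \eqref{eq:mono},
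$$S(\rho)-\E S(\widetilde\omega)\leq D\big(\E[\omega\otimes\omega]\,\big\|\,\rho\otimes\rho\big)=2S(\rho)-S(\E[\omega\otimes\omega]).$$
In view of \eqref{eq:rd}, applied to $\widetilde\omega$, it suffices to prove $v(\widetilde\omega)\leq C(v+\delta)$.

We have $q(\omega,w)=|\omega^{1/2}\rho^{-1/2}w|^2$ and
\begin{align*}
(x(\omega)-x(w))\,\omega^{1/2}\rho^{-1/2}w={}&\omega^{1/2}(x(\omega)-A)\rho^{-1/2}w+\omega^{1/2}\rho^{-1/2}(A-x(w))w\\
&-\omega^{1/2}\rho^{-1/2}[A,\rho^{1/2}]\rho^{-1/2}w.
\end{align*}
By \eqref{eq:iso}, \eqref{eq:spread} and \eqref{eq:skew},
$$\E\big[q(\omega,w)\,|x(\omega)-x(w)|^2\big]\leq\big(2\sqrt v+\sqrt{12\delta}\big)^2.$$
Since $q$ preserves both marginals, expanding the square gives
$$\E\,x(\widetilde\omega)\cdot x(w)=\E\big[q(\omega,w)\;x(\omega)\cdot x(w)\big]\geq1-C(v+\delta).$$
The inequality $|x(\widetilde\omega)|^2\geq2\,x(\widetilde\omega)\cdot x(w)-1$ completes the proof.
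\end{proof}

\subsection{Many copies of the sum}

The last ingredient is an ensemble that satisfies a reverse form of Lemma~\ref{lem:upper}, with an arbitrarily large coefficient in front of the spread.

\begin{lemma}\label{lem:lower}
For every integer $M\geq1$ there is an ensemble $\omega$ with
$$S(\E[\omega\otimes\omega])-S(\rho)\geq\Big(\frac M8\,v(\omega)-CM^3\delta\Big)\ell.$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}(c)]
Take $M=\lceil16C_1\rceil$. For the ensemble of Lemma~\ref{lem:lower}, Lemma~\ref{lem:upper} gives $Mv(\omega)/16\leq(C_1+CM^3)\delta$. Since $M$ is universal, $v(\omega)\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take $s,R,U$ from Lemma~\ref{lem:gibbs}. Let $\eps^1,\dots,\eps^M$ be independent copies of $\eps$, put $R_j\equiv R(\eps^j)$, and define
$$Y_0\equiv\rho^{1/2},\qquad Y_j\equiv Y_{j-1}\rho^{-1/2}R_j,\qquad X_j\equiv Y_jY_j^*.$$
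Because $\E R^2=\rho$, the sequence $(X_j)$ is a bounded martingale starting at $\rho$. By induction, also $\E Y_j^*Y_j=\rho$. Write
$$p\equiv\tr X_M>0,\qquad\omega\equiv X_M/p.$$
Under the probability measure with density $p$, the state $\omega$ is an ensemble, and we show that it has the required property. For the rest of the proof, $\E$ refers to the original measure. We put
$$v\equiv1-\E[p\,|x(\omega)|^2],\qquad\Omega\equiv\E[p\;\omega\otimes\omega].$$

\medskip\noindent\emph{Energy.}
By the Leibniz rule,
\begin{align*}
[A,Y_j]={}&[A,Y_{j-1}]\rho^{-1/2}R_j+Y_{j-1}\rho^{-1/2}[A,R_j]\\
&-Y_{j-1}\rho^{-1/2}[A,\rho^{1/2}]\rho^{-1/2}R_j.
\end{align*}
Induction with \eqref{eq:iso} and \eqref{eq:skew} gives $\|[A,Y_j]\|_2\leq(2j+1)\sqrt{12\delta}$.

Fix $1\le j\leq M$ and let $W\equiv Y_{j-1}\rho^{-1/2}U(\eps^j)$. This is $2/s$ times the tuple of derivatives of $Y_j$ with respect to $\eps^j$. We have $\|AY_j\|_2^2=a=\|AR\|_2^2$. By \eqref{eq:iso}, also $\|W\|_2=\|U\|_2$ and $\|W-Y_jA\|_2=\|U-RA\|_2\leq\sqrt{3\delta}$. Hence $\|W-AY_j\|_2^2\leq CM^2\delta$, and
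$$2\langle W,AY_j\rangle=\|U\|_2^2+\|AR\|_2^2-\|W-AY_j\|_2^2\geq2\langle U,AR\rangle-CM^2\delta.$$
The martingale property, \eqref{eq:ibp} and \eqref{eq:tight} now give
\begin{equation}\label{eq:energy}
\E\big[p\,\tr(\omega Z(\eps^j))\big]=\E\,\tr(X_jZ(\eps^j))=s\langle W,AY_j\rangle\geq s\,(1-CM^2\delta).
\end{equation}

\medskip\noindent\emph{Entropy.}
The matrix $K=Y_{j-1}\rho^{-1/2}$ is independent of $\eps^j$ and satisfies $\E K^*K=I$, $KR_j^2K^*=X_j$ and $K\rho K^*=X_{j-1}$. By the martingale property and \eqref{eq:mono},
\begin{align*}
\E\,\tr(X_j\ln X_j)-\E\,\tr(X_{j-1}\ln X_{j-1})&=\E D(X_j\|X_{j-1})\\
&\leq\E D(R^2\|\rho)=S(\rho)-\E S(R^2).
\end{align*}
Sum over $j$, and use \eqref{eq:cost} and the identity $\tr(X_M\ln X_M)=p\ln p-p\,S(\omega)$. The result is
\begin{equation}\label{eq:entropy}
\E[p\ln p]+S(\rho)-\E[p\,S(\omega)]\leq Ms^2/2+2M\delta\ell.
\end{equation}

\medskip\noindent\emph{The tensor square.}
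Apply Proposition~\ref{prop:ent} to the $nM$ variables $\eps^j_i$, the density $p$, the state $\omega\otimes\omega$ and the matrices
$$B_{j,i}\equiv\frac s2\,(A_i\otimes I+I\otimes A_i).$$
By \eqref{eq:energy}, the left side of the Proposition is at least $Ms^2(1-CM^2\delta)$. The first term on its right side is
$$\frac12\sum_{j,i}\tr(\Omega B_{j,i}^2)=\frac{Ms^2}{4}\,(a+1-v)\leq\frac{Ms^2}2-\frac{Ms^2v}4.$$
Since $S(\omega\otimes\omega)=2S(\omega)\geq S(\omega)$, inequality \eqref{eq:entropy} bounds the remaining terms by
$$\frac{Ms^2}2+2M\delta\ell+S(\Omega)-S(\rho).$$
The leading terms $Ms^2$ cancel, and $\ell/2\leq s^2\leq2\ell$. We conclude that
$$S(\Omega)-S(\rho)\geq\frac{Ms^2v}4-CM^3\delta\ell\geq\Big(\frac M8\,v-CM^3\delta\Big)\ell.\qedhere$$
\end{proof}

\end{document}
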